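# The price of subadditivity in robust risk measurement procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Historical estimators of coherent risk measures are subadditive but can be ruined by one bad observation. Trimmed estimators are robust but not subadditive. A procedure which sees the joint losses of all assets can have both properties, and we determine at what cost. We consider $n$ IID observations of $d$ assets, of which $1\le k\le n/8$ may be replaced adversarially. Linear portfolios of unit norm have losses with bounded centred $p$-th moment, and errors are measured one portfolio at a time, at 95% confidence. We show that requiring subadditivity replaces $k$ by $\sqrt{k(k+d)}$ in the minimax error. For $1<p\le2$ this holds for every distribution-based coherent risk measure finite on $L^p$, up to constants depending only on $p$. For $p>2$ it holds up to a sampling term independent of $k$ and $d$, which has the optimal order in $n$ for expected shortfall. The lower bound applies to all subadditive or convex procedures. The upper bound is attained by a coherent one.

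We also measure errors relative to the unknown volatility of the portfolio. The upper bound then persists under $L^p$–$L^2$ moment equivalence if $d+k$ is a small fraction of $n$. If $d\ge n$, one outlier defeats every subadditive procedure, even for Gaussian losses.

Keywords: coherent risk measures, expected shortfall, robust statistics, adversarial contamination, minimax rates.

## 1 Introduction

A method for measuring portfolio risk should be subadditive [3], so that the figures of separate desks add up to a bound for the firm. It should also be robust, so that a few erroneous observations cannot decide the result. Cont, Deguest and Scandolo [8] observed that robustness concerns the whole *procedure* leading from the data to the risk figure, and showed that it conflicts with subadditivity. Historical estimators of spectral risk measures are not robust, while Value at Risk and its trimmed averages are robust but not subadditive. Later work has refined the notion of robustness [14], characterized coherent estimators [2] and produced optimal robust estimators of expected shortfall [4].

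In these results the estimator sees only the losses of the portfolio being measured. The conflict is then absolute: averaging over permutations shows that a symmetric coherent function of the sample dominates the sample mean. A bank, however, observes all of its assets, and this is the situation from which [8, Section 3.1] starts. With joint data one can discard suspicious scenarios once, and then apply a coherent risk measure to every portfolio on the remaining ones. Such a procedure is subadditive and has some robustness. The question raised by [8] thus becomes quantitative. **Among all possible procedures, how much accuracy must be given up to have both properties?**

We answer this question for linear portfolios under a moment bound, when $k$ out of $n$ IID observations of $d$ assets may be replaced adversarially. Without subadditivity, the optimal error for a given portfolio is governed by the fraction $k/n$, whatever the number of assets. With subadditivity it is governed in the same way by $k^*/n$, where

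$$k^*=\sqrt{k(k+d)}.$$

For example, consider expected shortfall at level $\alpha$, with variances at most one, $1\le k\le n/8$ and $k^*\le\alpha n$. The two optimal errors are, up to absolute constants,

$$\frac1\alpha\sqrt{\frac kn}\qquad\text{and}\qquad\frac1\alpha\sqrt{\frac kn}\,\Big(1+\frac dk\Big)^{1/4}.$$

Without outliers the historical estimator, which is subadditive, has an error independent of $d$. Each requirement alone is therefore free of the dimension, and the two together are not.

High-dimensional robust statistics provides estimators of a mean or of a joint law with guarantees that are uniform over directions [10, 11, 17, 21]. Under a variance bound, such a guarantee cannot be better than $\sqrt{(k+d)/n}$, with or without subadditivity. It thus hides the conflict, and it gives $k+d$ where we obtain $k^*$. The closest lower bound known to us is due to Iverson, Kamath, Mouzakis and Smith [13]. They find a term $\sqrt{kd}/n$ in the Euclidean sensitivity of rate-optimal estimators of a Gaussian mean. There the estimator is a vector and the direction of the error may depend on the data. Here the portfolio is fixed in advance and the estimate is an arbitrary subadditive function of it. We credit the tools taken from this literature where they are used.

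Section 2 collects facts on risk measures, and Section 3 states the main theorem. Section 4 proves the lower bounds. Section 5 constructs the matching procedure, with a fast version for $p=2$. Section 6 treats unknown volatilities, Section 7 works out the case of expected shortfall, and Section 8 discusses the scope of the results.

## 2 Risk measures

### 2.1 Notations

Random variables represent losses, so our sign convention is opposite to that of [8]. We write $\mathrm{VaR}_u(X)=\inf\{x:\mathbb P(X>x)\le u\}$, and we identify a variable with its law when only the law matters.

Fix $p\in(1,\infty)$ and $q=p/(p-1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$, and $\asymp$ means equality up to such constants. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality. The letter $\gamma$ denotes an independent standard normal variable, and $\gamma_r=\|\gamma\|_r$.

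The stop-loss distance between two laws with finite mean is

$$\Delta(F,F')=\sup_{t\in\mathbb R}\Big|\int(x-t)^+\,(F-F')(dx)\Big|.$$

### 2.2 Distribution-based coherent risk measures

We consider risk measures of the form

$$\rho(X)=\sup_{\phi\in\mathcal S}\int_0^1\mathrm{VaR}_u(X)\,\phi(u)\,du,\tag{1}$$

where $\mathcal S$ is a nonempty set of nonincreasing probability densities on $(0,1)$, bounded in $L^q$. These are exactly the real-valued distribution-based coherent risk measures on an atomless $L^p$ space [15, 20]. A single $\phi$ gives a spectral risk measure [1], and $\phi=\alpha^{-1}1_{(0,\alpha)}$ gives the expected shortfall $\mathrm{ES}_\alpha$. Coherence implies $|\rho(X+Y)-\rho(X)|\le\rho(|Y|)$.

**Definition 1** (Tail modulus). For $0<t\le1$, let

$$\omega(t)=\sup\{\rho(X):X\ge0,\ \|X\|_p\le1,\ \mathbb P(X>0)\le t\}.$$

For $t>1$, let $\omega(t)=\omega(1)+t-1$.

Hölder's inequality gives, for $t\le1$,

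$$\omega(t)=\sup_{\phi\in\mathcal S}\Big(\int_0^t\phi^q\Big)^{1/q},\tag{2}$$

with equality obtained from $X\propto\phi(U)^{q-1}1_{\{U<t\}}$ for uniform $U$. Since each $\phi$ is a nonincreasing density, $\omega(t)\ge t^{1/q}$ on $(0,1]$. Moreover $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing on $(0,\infty)$. Changing $t$ by a constant factor therefore changes $\omega(t)$ by at most that factor.

### 2.3 Pooling the extreme tail

For $\pi\in(0,1]$, let $\phi_\pi$ be obtained by replacing $\phi$ on $(0,\pi)$ with its average over that interval. This is again a nonincreasing density. Substituting $\phi_\pi$ for $\phi$ in (1) thus defines a coherent risk measure $\rho_\pi$. For $\rho=\mathrm{ES}_\alpha$ and $\pi\le\alpha$, we have $\rho_\pi=\rho$.

**Lemma 1.** *Let $t>0$ and $\pi=\min(t,1)$. If $\int|x|^pF(dx)\le1$ and $\Delta(F,F')\le K(t^{1/q}+t)$, then*

$$|\rho_\pi(F')-\rho(F)|\le(2K+2)\,\omega(t).$$

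*Proof.* By (2), $\|\phi-\phi_\pi\|_q\le2\omega(\pi)$, so $|\rho_\pi(F)-\rho(F)|\le2\omega(\pi)$.

The formula $\int_0^a\mathrm{VaR}_u(X)\,du=\inf_y\{ay+\mathbb E(X-y)^+\}$ of [19] shows that these integrals are 1-Lipschitz for $\Delta$. Writing $\phi_\pi$ as a mixture of indicators of intervals $(0,a)$, we get

$$|\rho_\pi(F')-\rho_\pi(F)|\le\sup_{\phi\in\mathcal S}\|\phi_\pi\|_\infty\,\Delta(F,F').$$

If $t\le1$, then $\|\phi_\pi\|_\infty\le\omega(t)t^{-1/q}$ by Hölder's inequality, and $\Delta\le2Kt^{1/q}$. If $t>1$, then $\phi_\pi\equiv1$ and $\Delta\le2Kt\le2K\omega(t)$. □

## 3 Risk measurement procedures for several assets

### 3.1 Accuracy in the presence of outliers

Let $Z\in\mathbb R^d$ be the vector of asset losses. The portfolio $w\in\mathbb R^d$ has loss $w\cdot Z$. Our class of markets is

$$\mathcal P=\{\mathrm{Law}(Z):\ \|w\cdot(Z-\mathbb EZ)\|_p\le|w|\ \text{ for all }w\}.$$

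The mean is unrestricted. For $p=2$, the condition says that the covariance matrix is at most the identity.

A data set is $\mathbf z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, and we call the $z_i$ its rows. Let $N_k(\mathbf z)$ be the set of data sets differing from $\mathbf z$ in at most $k$ rows. We write $\mathbf Z$ for an IID sample from the law of $Z$.

**Definition 2** (Procedure). A *procedure* is a Borel map $R:(\mathbb R^d)^n\times\mathbb R^d\to\mathbb R$. It is *subadditive*, or *convex*, if $R(\mathbf z,\cdot)$ has this property for every $\mathbf z$. It is *coherent* if for every $\mathbf z$ there is a coherent risk measure on $\mathbb R^n$ whose value at $(w\cdot z_i)_{i\le n}$ is $R(\mathbf z,w)$ for all $w$.

Any method which estimates the joint law and then applies a coherent risk measure is subadditive. This includes parametric models, factor models and outlier filters.

**Definition 3** (Accuracy). A procedure has *accuracy $\delta$* if, for every law in $\mathcal P$ and every $w$,

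$$\mathbb P\Big(|R(\mathbf z',w)-\rho(w\cdot Z)|\le\delta|w|\ \text{ for all }\mathbf z'\in N_k(\mathbf Z)\Big)\ge0.95.\tag{3}$$

We denote by $\mathcal E$ the infimum of the accuracies of all procedures, and by $\mathcal E^{\rm sub}$ the infimum over subadditive procedures.

This is the replacement model of Donoho and Huber [12]. It is a worst-case, finite-sample counterpart of the sensitivity analysis in [8, Section 5]. Events such as the one in (3) are coanalytic, hence universally measurable, and we work with completed measures.

### 3.2 The main result

**Theorem 1.** *Let $\rho$ be of the form (1), $d\ge1$, $1\le k\le n/8$ and $k^*=\sqrt{k(k+d)}$. Then*

$$c\,\omega\Big(\frac kn\Big)\le\mathcal E\le C\,\omega\Big(\frac kn+n^{-q/2}\Big),\tag{4}$$

$$c\,\omega\Big(\frac{k^*}n\Big)\le\mathcal E^{\rm sub}\le C\,\omega\Big(\frac{k^*}n+n^{-q/2}\Big),\tag{5}$$

*where $c$ and $C$ depend only on $p$. The lower bound in (5) also holds for convex procedures. The upper bound in (5) is attained by a coherent procedure.*

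Bounds of the type (4) are familiar (see [4] for expected shortfall) and serve as the benchmark. The new statement is (5). If $p\le2$, then $n^{-q/2}\le1/n$, and we obtain:

**Corollary 1.** *If $1<p\le2$, then under the assumptions of Theorem 1,*

$$\mathcal E\asymp\omega(k/n)\qquad\text{and}\qquad\mathcal E^{\rm sub}\asymp\omega(k^*/n).$$

## 4 Limits to the robustness of subadditive procedures

### 4.1 Two preliminary facts

**Proposition 1.** *We have $\mathcal E\ge c\,\omega(k/n)$.*

*Proof.* Let $R$ have accuracy $\delta$, and put $t=k/(10n)$. Choose $\Xi\ge0$ with $\mathbb P(\Xi>0)\le t$, $\|\Xi\|_p\le1/2$ and $\rho(\Xi)\ge\omega(t)/4$. The laws of $Z=0$ and $Z=\Xi e_1$ both belong to $\mathcal P$.

The first law gives $|R(\mathbf 0,e_1)|\le\delta$. Under the second, the sample has at most $k$ nonzero rows with probability at least $0.9$, and in that case $\mathbf 0\in N_k(\mathbf Z)$. Hence $|R(\mathbf 0,e_1)-\rho(\Xi)|\le\delta$, and $2\delta\ge\rho(\Xi)$. □

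**Lemma 2.** *If a subadditive procedure has accuracy $\delta$, so does some convex and positively homogeneous procedure.*

*Proof.* By Fekete's lemma, $R^\infty(\mathbf z,w)=\lim_jR(\mathbf z,jw)/j$ exists. It is finite because $R(\mathbf z,jw)\ge-jR(\mathbf z,-w)$. The limit is Borel, subadditive and homogeneous for positive rationals. It is therefore midpoint convex and measurable, hence convex, continuous and positively homogeneous.

With probability at least $0.95$, the event in (3) holds for infinitely many of the portfolios $jw$. Dividing by $j$ and passing to the limit gives (3) for $R^\infty$. □

### 4.2 A market with rare crashes

Let $m=d-1$. Fix $\tau>0$ and a variable $\Xi\ge0$ in $L^p$. For $\mu\in\mathbb R^m$, let $P_\mu$ be the law of

$$Z=\Xi\,(1,\ \mu+\tau g),\qquad g\sim N(0,I_m)\text{ independent of }\Xi.$$

When $\Xi>0$ a crash occurs, and the unknown vector $\mu$ describes the exposure of the assets to it.

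The idea of the proof is as follows. A portfolio built from the noise in $k$ crash observations is independent of all the other rows, so a robust procedure must assess it correctly. Convexity combines these assessments into an upper bound for a portfolio built from all the crashes. That bound is too low in a second market which explains the data equally well. Correlating an estimator with the noise in its sample is the idea behind fingerprinting arguments in differential privacy [6].

One difficulty is that (3) may fail for 5% of these portfolios, while convexity requires control of all of them. We overcome it with Borell's lemma [5], in the following form. If $\Gamma$ is a centred Gaussian measure and $B$ is a closed symmetric convex set with $\Gamma(B)\ge2/3$, then $1-\Gamma(tB)\le\frac13\,2^{-(t-1)/2}$ for $t\ge1$. Integrating, the seminorm $\|u\|_B=\inf\{t>0:u\in tB\}$ satisfies

$$\int\|u\|_B\,\Gamma(du)\le2.\tag{6}$$

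**Proposition 2.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $a=\rho(\Xi)>0$ and $\bar s=n\,\mathbb P(\Xi>0)$. Assume that*

1. *$P_\mu\in\mathcal P$ whenever $|\mu|\le2$;*
2. *$\tau\rho(\Xi|\gamma|)\le10^{-3}a$;*
3. *$\bar s\le\tau\sqrt{km}$ and $\bar s\le\tau^2m/100$.*

*Then no convex procedure has accuracy $a/4000$.*

*Proof.* Suppose that $R$ is such a procedure. Put $\eta=10^{-3}$ and $f(\mathbf z,u)=R(\mathbf z,(1,u))/a-1$, which is convex in $u$.

Under $P_\mu$, the portfolio $(1,u)$ has loss $(1+u\cdot\mu)\Xi+\tau|u|\Xi\gamma$. Let $|\mu|\le2$ and $|u|\le1/2$, so that $1+u\cdot\mu\ge0$. By assumption 2, the risk of this loss is within $\eta a/2$ of $a(1+u\cdot\mu)$. Since $|(1,u)|\le2$, (3) gives

$$\mathbb P_\mu\big(|f(\mathbf z',u)-u\cdot\mu|\le\eta\ \text{ for all }\mathbf z'\in N_k(\mathbf Z)\big)\ge0.95.\tag{7}$$

Below, $o(1)$ denotes quantities depending only on $m$ which tend to zero as $m\to\infty$.

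*Step 1: two equally plausible markets.* Draw $\mu\sim N(0,I_m/m)$, and then the rows $Z_i=\Xi_i(1,\mu+\tau g_i)$. Set

$$I=\{i:\Xi_i>0\},\qquad S=|I|,\qquad\lambda=m+S/\tau^2,\qquad\theta=S/(\lambda\tau^2)\le1.$$

The data reveal exactly the $\Xi_i$ and the vectors $\mu+\tau g_i$ for $i\in I$. Given $\mathbf Z$, the vector $\mu$ is thus Gaussian with mean $(\lambda\tau^2)^{-1}\sum_{i\in I}(\mu+\tau g_i)$ and covariance $I_m/\lambda$. With a further independent standard Gaussian vector $g_0$, define

$$\mu'=\theta\mu+\zeta,\qquad\zeta=\frac1{\lambda\tau}\sum_{i\in I}g_i+\frac{g_0}{\sqrt\lambda}.$$

Then $(\mu',\mathbf Z)$ has the same law as $(\mu,\mathbf Z)$.

Given the $\Xi_i$, the vector $\zeta$ is independent of $\mu$ and has covariance $(1+\theta)\lambda^{-1}I_m$. Also $\mathbb E\theta\le\bar s/(\tau^2m)\le0.01$. Hence $\mathbb E|\mu\cdot\mu'|\le0.01+\sqrt{2/m}$. Since $|\mu'|^2\ge3/4$ with probability $1-o(1)$, Markov's inequality gives

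$$|\mu'|^2-\mu\cdot\mu'\ge1/2\tag{8}$$

outside an event of probability $0.04+o(1)$.

*Step 2: portfolios whose risk is not overestimated.* For $A\subset\{1,\dots,n\}$ with $|A|\le k$, let $B_A$ be the set of $u\in\mathbb R^m$ such that

$$f(\mathbf z',u)\le u\cdot\mu+\eta\quad\text{and}\quad f(\mathbf z',-u)\le-u\cdot\mu+\eta$$

for every $\mathbf z'$ which agrees with $\mathbf Z$ outside $A$. This set is closed, convex and symmetric. It depends only on $\mu$ and on the rows outside $A$. Let $B$ be the intersection of all these sets, so that $B\subset B_A\subset B_\emptyset$.

Let $\Gamma=N(0,I_m/(16m))$. By (7) and Fubini's theorem, $\mathbb E[1-\Gamma(B)]\le0.1+o(1)$. The event $\mathcal G=\{\Gamma(B)\ge2/3\}$ therefore fails with probability at most $0.3+o(1)$. Applying (7) with $u=\pm\mu/4$ also gives

$$\mathbb P(\mu/4\notin B)\le0.1+o(1).\tag{9}$$

On $\mathcal G$, write $\|\cdot\|$ for the seminorm $\|\cdot\|_{B_\emptyset}$.

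*Step 3: summing over blocks.* Condition on the $\Xi_i$. Split $I$, in increasing order, into blocks of size $k$ and at most one smaller block. For a block $A$, the vector $v_A=\sum_{i\in A}g_i$ has law $N(0,|A|I_m)$ and is independent of $B_A$. By (6), with conditional expectations,

$$\mathbb E\big[1_{\mathcal G}\|v_A\|\big]\le\mathbb E\big[1_{\{\Gamma(B_A)\ge2/3\}}\|v_A\|_{B_A}\big]\le8\sqrt{m|A|}.$$

In the same way $\mathbb E[1_{\mathcal G}\|g_0\|]\le8\sqrt m$. Now $\sum_A\sqrt{|A|}\le S/\sqrt k+\sqrt S$ and $\lambda\ge m$. We apply the triangle inequality, remove the conditioning and use assumption 3:

$$\mathbb E\big[1_{\mathcal G}\|\zeta\|\big]\le\frac8{\tau\sqrt m}\Big(\frac{\bar s}{\sqrt k}+\sqrt{\bar s}\Big)+8\le17.$$

Thus $\mathbb P(\mathcal G\cap\{\|\zeta\|>170\})\le0.1$. Together with (9), this shows that outside an event of probability $0.5+o(1)$, the event $\mathcal G$ holds and $\|\mu'\|\le4+170<200$. In that case $\mu'/200\in B_\emptyset$, so

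$$f(\mathbf Z,\mu'/200)\le\mu\cdot\mu'/200+\eta.\tag{10}$$

*Step 4: the contradiction.* Since $(\mu',\mathbf Z)$ has the law of $(\mu,\mathbf Z)$, we may apply (7) with $\mu'$ as the true parameter and $u=\mu'/200$. Outside an event of probability $0.05+o(1)$,

$$f(\mathbf Z,\mu'/200)\ge|\mu'|^2/200-\eta.\tag{11}$$

The exceptional events for (8), (10) and (11) have total probability at most $0.59+o(1)$. For large $m$ the three inequalities therefore hold together with positive probability. They imply $1/2\le400\eta=0.4$, which is false. □

### 4.3 Proof of the lower bound in (5)

By Lemma 2 it suffices to treat convex procedures. If $m<\max(k,m_0)$, then $k^*\le Ck$ and Proposition 1 applies. Assume from now on that $m\ge\max(k,m_0)$. Then $k^*\asymp\sqrt{km}$ and $\sqrt{km}\le m$.

Take $\tau=10^{-3}/(2\gamma_p)$ and $t=\min\{1,\tau^2\sqrt{km}/(100n)\}$. Choose $\Xi\ge0$ with

$$\mathbb P(\Xi>0)\le t,\qquad\|\Xi\|_p\le1/8,\qquad a=\rho(\Xi)\ge\omega(t)/16.$$

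We check the assumptions of Proposition 2. For $w=(w_1,u)$ and $|\mu|\le2$, we have $\|w\cdot Z\|_p\le(|w_1|+3|u|)/8\le|w|/2$, which gives assumption 1. Definition 1 gives $\rho(\Xi|\gamma|)\le\gamma_p\omega(t)/8\le2\gamma_pa$, which is assumption 2. Assumption 3 holds by the choice of $t$. Hence any accuracy $\delta$ of a convex procedure satisfies

$$\delta\ge c\,\omega\big(\min(1,k^*/n)\big).\tag{12}$$

This settles the case $k^*\le n$.

For $k^*>n$ it remains to show that $\delta\ge ck^*/n$. Take instead $\tau=10n/\sqrt{km}$ and the constant $\Xi\equiv a=1/(\tau\gamma_p)$, so that $a\asymp k^*/n$. The centred loss of $(w_1,u)$ has $L^p$ norm $|u|$, which gives assumption 1. Assumption 3 holds because $\bar s=n$ and $\tau^2m/100=n^2/k$. Finally $\tau\rho(\Xi|\gamma|)\le\omega(1)$.

If $a\ge10^3\omega(1)$, Proposition 2 gives $\delta\ge a/4000$. Otherwise (12) gives $\delta\ge c\,\omega(1)\ge10^{-3}ca$. □

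## 5 A robust coherent procedure

### 5.1 The minimum-spread procedure

Set

$$J=\min\{\lceil k^*/k\rceil,\lfloor n/(8k)\rfloor\},\qquad s=Jk,\qquad T=(n/s)^{1/p}.$$

Then $k\le s\le\min(2k^*,n/8)$ and $s\ge\min(k^*,n)/16$. Consequently

$$\sqrt{k(s+d)}\le2k^*,\qquad\frac{k^*T}n\le C\Big[\Big(\frac{k^*}n\Big)^{1/q}+\frac{k^*}n\Big].\tag{13}$$

**Definition 4** (Minimum-spread procedure). The *spread* of a set $G$ of rows is

$$W(G)=\max\Big\{\Big|\sum_{i\in A}z_i-\sum_{i\in A'}z_i\Big|:\ A,A'\subset G,\ |A|=|A'|=k\Big\}.$$

Choose $G$ of size $n-3s$ with the least spread, breaking ties in a fixed order. Let $\pi=\min\{1,k^*/n+n^{-q/2}\}$. Define $R(\mathbf z,w)$ as $\rho_\pi$ applied to the empirical law of $(w\cdot z_i)_{i\in G}$.

The set $G$ does not depend on $w$, so the procedure is coherent. The criterion is close to the resilience of Steinhardt, Charikar and Valiant [21]. The essential point is that two scales are involved: groups of $k$ rows are controlled by discarding about $\min(k^*,n)$ rows.

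In the rest of this section the law of $Z$ is in $\mathcal P$, and we write $Y=Z-\mathbb EZ$ and $Y_i=Z_i-\mathbb EZ$.

### 5.2 Existence of a set with small spread

**Proposition 3.** *With probability at least $0.99$, there is a set $I$ of at least $n-2s$ rows such that $|\sum_{i\in A}Y_i|\le Ck^*T$ for every $A\subset I$ with $|A|=k$.*

Step 2 of the proof uses the Gaussian smoothing method of Catoni and Giulini [7], which Oliveira and Rico [18] applied to exceedance counts.

*Proof. Step 1: truncation.* For an independent standard Gaussian vector $g$,

$$\gamma_p^p\,\mathbb E|Y|^p=\mathbb E|g\cdot Y|^p\le\mathbb E|g|^p\le Cd^{p/2}.$$

We may thus choose $r=C\sqrt d\,T$ such that $\mathbb E|Y|^p\le r^ps/(200n)$. By Markov's inequality, with probability at least $0.995$ at most $s$ rows have $|Y_i|>r$. Put $\bar Y=Y1_{\{|Y|\le r\}}$, define $\bar Y_i$ likewise, and let $b=p+2$. Then $\mathbb E|\bar Y|^b\le r^bs/n$.

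*Step 2: counting exceedances.* For $1\le j\le s$ and $v\in\mathbb R^d$, define

$$t_j=\Big(\frac nj\Big)^{1/p}+\frac r{\sqrt j}\Big(\frac sj\Big)^{1/b},\qquad M_j(v)=|\{i:v\cdot\bar Y_i>t_j\}|,\qquad m_j(v)=\mathbb EM_j(v).$$

Fix $j$ and let $\Gamma_u=N(u,I_d/j)$. If $u\cdot\bar Y_i>t_j$, then $v\cdot\bar Y_i>t_j$ with $\Gamma_u$-probability at least $1/2$. Hence $M_j(u)\le2\int M_j\,d\Gamma_u$. For a unit vector $u$,

$$\int m_j\,d\Gamma_u\le n\,\mathbb P\big(|u\cdot\bar Y|>(n/j)^{1/p}\big)+n\,\mathbb P\big(|\gamma||\bar Y|>r(s/j)^{1/b}\big)\le(1+\gamma_b^b)\,j.$$

Since $M_j(v)$ is binomial, $\mathbb E\,e^{M_j(v)-2m_j(v)}\le1$. So with probability at least $1-e^{-6j}$ we have $\int e^{M_j-2m_j}\,d\Gamma_0\le e^{6j}$. The relative entropy of $\Gamma_u$ with respect to $\Gamma_0$ is $j/2$. On this event, the Gibbs variational inequality gives, for all unit vectors $u$ at once,

$$\int(M_j-2m_j)\,d\Gamma_u\le j/2+6j.$$

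Now $\sum_je^{-6j}<0.005$. With probability at least $0.995$ we therefore have, for all unit $u$ and all $j\le s$,

$$|\{i:|u\cdot\bar Y_i|>t_j\}|\le Kj,$$

where $K$ is an integer depending only on $p$.

Arrange the numbers $|u\cdot\bar Y_i|$ in decreasing order. The first $K$ are at most $r\le t_1$, and those of rank $Kj+1,\dots,K(j+1)$ are at most $t_j$. Since $1/p<1$ and $1/2+1/b<1$, every set $A$ of at most $s$ rows satisfies

$$\sum_{i\in A}|u\cdot\bar Y_i|\le2K\sum_{j\le s}t_j\le C(sT+r\sqrt s)\le\Phi,\qquad\Phi:=C\sqrt{s(s+d)}\,T.\tag{14}$$

*Step 3: removing groups.* Discard the rows with $|Y_i|>r$. Then, as long as possible, discard a group of $k$ remaining rows whose sum has norm greater than $\Phi/\sqrt J$.

Suppose that $J$ groups were discarded, with sums $v_1,\dots,v_J$. Averaging over signs, we find signs for which $|\sum_l\pm v_l|^2\ge\sum_l|v_l|^2>\Phi^2$. The groups contain $Jk=s$ rows in all, so this contradicts (14).

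The process thus stops after removing fewer than $s$ rows. Any $k$ of the remaining rows have a sum of norm at most $\Phi/\sqrt J=C\sqrt{k(s+d)}\,T$, and (13) concludes the proof. □

### 5.3 Proof of the upper bounds

Fix a unit vector $w$. Let $x_i=w\cdot Y_i$, with law $F$ and empirical law $F_n$.

**Lemma 3.** *With probability at least $0.98$, we have $\sum_i|x_i|^p\le100n$ and the following holds. Let $x'\in\mathbb R^n$ agree with $x$ outside a set $O$ with $|O|\le k$. Let $\ell\in[0,1]^n$ satisfy $\sum_i(1-\ell_i)\le4s$. Then the law $F'=\sum_i\ell_i\delta_{x_i'}/\sum_i\ell_i$ satisfies*

$$\Delta(F',F)\le C\Big(\frac1{\sqrt n}+\frac{k^*T}n+\frac1n\sum_{i\in O}\ell_i|x_i'|\Big).$$

*Proof.* The moment bound holds with probability $0.99$. By Hölder's inequality it implies

$$\sum_ih_i|x_i|\le CsT\qquad\text{whenever }h\in[0,1]^n,\ \sum_ih_i\le4s.\tag{15}$$

We first bound $\Delta(F_n,F)$. Order the $x_i$ decreasingly. For $t\ge0$ we can write $(x_i-t)^+=a_i(t)x_i^+$, with $a_i(t)\in[0,1]$ nonincreasing in $i$. For independent random signs $\varepsilon_i$, Abel summation and Doob's inequality give

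$$\mathbb E_\varepsilon\sup_{t\ge0}\Big|\sum_i\varepsilon_i(x_i-t)^+\Big|\le\mathbb E_\varepsilon\max_j\Big|\sum_{i\le j}\varepsilon_ix_i^+\Big|\le2\Big(\sum_ix_i^2\Big)^{1/2}.$$

With $p_0=\min(p,2)$, the right side has expectation at most $2n^{1/p_0}$. For $t<0$, use $(x-t)^+=x^+-(-x)^+-t+(-x+t)^+$ and the same bound for the $-x_i$. Symmetrization then gives $\mathbb E\Delta(F_n,F)\le12n^{1/p_0-1}$. Since $n^{-1/q}\le sT/n$, with probability $0.99$ we have

$$\Delta(F_n,F)\le C(n^{-1/2}+sT/n).$$

Next, the functions $x\mapsto(x-t)^+-(-t)^+$ are bounded in absolute value by $|x|$, and $\sum_i\ell_i\ge n-4s\ge n/2$. Therefore

$$\Delta(F',F_n)\le\frac2n\Big[\sum_{i\in O}\ell_i|x_i'|+\sum_{i\in O}|x_i|+\sum_i(1-\ell_i)|x_i|\Big]+\frac{8s}{n^2}\sum_i|x_i|.$$

We conclude using (15), $\sum_i|x_i|\le Cn$, $T\ge1$ and $s\le2k^*$. □

*Proof of the upper bound in (5).* By homogeneity we may take $|w|=1$. We work on the events of Proposition 3 and Lemma 3, which hold together with probability at least $0.97$. Let $\mathbf z'\in N_k(\mathbf Z)$, let $O$ be the set of altered rows, and put $x_i'=w\cdot(z_i'-\mathbb EZ)$.

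The set $I\setminus O$ has at least $n-3s$ elements. Hence the set $G$ selected from $\mathbf z'$ has $W(G)\le Ck^*T$.

Pick any $A\subset G\setminus O$ with $|A|=k$, and let $O_+=\{i\in G\cap O:x_i'>0\}$. Form $A'$ by replacing $|O_+|$ elements of $A$ with those of $O_+$. Comparing the sums over $A'$ and $A$ gives

$$\sum_{i\in O_+}x_i'\le W(G)+\sum_{i\in A}|x_i|.$$

The negative values are treated in the same way. By (15), $\sum_{i\in G\cap O}|x_i'|\le Ck^*T$.

Apply Lemma 3 with $\ell=1_G$. By (13) we get $\Delta(F',F)\le C(t^{1/q}+t)$ for $t=k^*/n+n^{-q/2}$. Lemma 1 and cash invariance give $|R(\mathbf z',w)-\rho(w\cdot Z)|\le C\omega(t)$. □

*Proof of the upper bound in (4).* For $w\ne0$, apply the one-asset procedure to the data $(w\cdot z_i/|w|)_{i\le n}$ and multiply the result by $|w|$. For one asset, $k^*\le\sqrt2\,k$. □

This completes the proof of Theorem 1.

### 5.4 A fast version for finite variance

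Minimizing the spread is a combinatorial problem. For $p=2$ it can be replaced by the standard spectral filter [10], run at a threshold adapted to $s$. Put $V=K(s+d)\,n/s$, where $K$ is a large absolute constant. Start from the weights $\ell_i=1$ and repeat the following steps.

1. Compute the weighted mean $\bar z$ and the matrix $\sum_i\ell_i(z_i-\bar z)(z_i-\bar z)^\top$. Stop if its largest eigenvalue is at most $4V$.
2. Otherwise take a leading unit eigenvector $u$, and set $y_i=u\cdot(z_i-\bar z)$. Multiply each positive weight $\ell_i$ by $1-y_i^2/\max_{j:\ell_j>0}y_j^2$.

If the total weight ever falls below $n/2$, reset all weights to one and stop. Finally, apply $\rho_\pi$ to the weighted empirical law of the $w\cdot z_i$. Each round annuls a weight, so there are at most $n$ rounds.

**Proposition 4.** *For $p=2$ and $1\le k\le n/8$, this coherent procedure has accuracy $C\omega(k^*/n)$.*

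*Proof. Step 1: good weights exist.* We use minimax duality and Gaussian rounding, in the manner of [11]. Let $Q=V/s$ and

$$H=\sup_{|u|\le1}\sum_i\min\{(u\cdot Y_i)^2,Q\}.$$

Symmetrization and contraction [16, Theorem 4.12] give $\mathbb EH\le n+4\sqrt{Qnd}\le5V/\sqrt K$. For large $K$, we thus have $7H\le V$ with probability $0.99$.

Let $M$ be positive semidefinite with trace one, and let $u\sim N(0,M)$. Using $\mathbb P(|\gamma|\ge1)\ge0.3$ and $\mathbb E\max(1,|u|^2)\le2$,

$$0.3\sum_i\min\{Y_i^\top MY_i,Q\}\le\mathbb E_u\sum_i\min\{(u\cdot Y_i)^2,Q\}\le2H.$$

Hence at most $s$ of the terms $Y_i^\top MY_i$ exceed $Q$, and the others sum to at most $V$. By the minimax theorem there is $\ell^*\in[0,1]^n$ with $\sum_i(1-\ell_i^*)\le s$ and $\sum_i\ell_i^*Y_iY_i^\top\preceq VI_d$. Given a corrupted sample, set $\ell_i^*=0$ on the set $O$ of altered rows. Then $\sum_i(1-\ell_i^*)\le2s$.

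*Step 2: the filter removes little weight.* We show by induction that

$$\sum_i\ell_i^*(1-\ell_i)\le\sum_i(1-\ell_i^*)(1-\ell_i).\tag{16}$$

This inequality implies $\sum_i(1-\ell_i)\le4s$, so that no reset occurs. It also implies $\sum_i\ell_i\ell_i^*\ge n/2$, while $\sum_i\ell_i(1-\ell_i^*)\le n/4$.

In a given round, put $L_1=\sum_i\ell_i\ell_i^*y_i^2$ and $L_2=\sum_i\ell_i(1-\ell_i^*)y_i^2$. Split $L_1$ into a variance and a squared mean. Since $\sum_i\ell_iy_i=0$, the Cauchy–Schwarz inequality gives

$$L_1\le V+\frac{\big(\sum_i\ell_i(1-\ell_i^*)y_i\big)^2}{\sum_i\ell_i\ell_i^*}\le V+\frac{L_2}2.$$

As $L_1+L_2>4V$, it follows that $L_1\le L_2$. The update increases the two sides of (16) in proportion to $L_1$ and $L_2$, so (16) is preserved.

*Step 3: conclusion.* Work also on the event of Lemma 3. At termination $\sum_i\ell_i(x_i'-\bar x)^2\le4V$, where $\bar x$ is the weighted mean of the $x_i'$. The unaltered rows carry weight at least $n/4$, so $|\bar x|\sqrt{n/4}\le2\sqrt V+10\sqrt n\le C\sqrt V$. Thus

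$$\sum_{i\in O}\ell_i|x_i'|\le2\sqrt{kV}+k|\bar x|\le C\sqrt{kV}\le Ck^*T.$$

Lemmas 3 and 1 now apply as before. □

## 6 Unknown volatilities

So far errors have been measured against a known norm. One may instead ask for a small error relative to the standard deviation $\sigma(w)$ of each portfolio, however well it is hedged. We say that a procedure has *relative accuracy* $\delta$ on a class of laws if (3) holds on that class with $\sigma(w)$ in place of $|w|$.

For $p>2$ and $L\ge1$, let $\mathcal Q_{p,L}$ consist of the laws with nonsingular covariance such that $\|w\cdot(Z-\mathbb EZ)\|_p\le L\sigma(w)$ for all $w$.

**Theorem 2.** *Let $\rho$ be of the form (1), and let $k\ge1$.*

1. *Let $p>2$. There is $C'=C'(p,L)$ such that, if $n\ge C'(d+k)$, some coherent procedure has relative accuracy $C'\omega(k^*/n+n^{-q/2})$ on $\mathcal Q_{p,L}$.*
2. *If $d\ge n\ge2$, no subadditive procedure has finite relative accuracy on the class of Gaussian laws with arbitrary mean and nonsingular covariance.*

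Part 2 recalls Davies' bound [9] on the breakdown point of affine equivariant scatter estimators. Here no equivariance is assumed, and accuracy is required for only one portfolio at a time.

*Proof of 1.* Let $X=u\cdot(Z-\mathbb EZ)/\sigma(u)$ for $u\neq0$. Hölder's inequality bounds $\mathbb E|X|$ from below in terms of $p$ and $L$, and $\mathbb EX^+=\mathbb EX^-$. By the Paley–Zygmund inequality there are $b,\kappa>0$, depending only on $p$ and $L$, such that $\mathbb P(X\ge b)$ and $\mathbb P(X\le-b)$ are both at least $4\kappa$. Also $\mathbb P(|X|>\kappa^{-1/2})\le\kappa$.

Let $\hat\sigma(u)$ be the sum of the historical values of $\mathrm{VaR}_{2\kappa}$ for the portfolios $u$ and $-u$. Suppose $n\ge C'(d+k)$ with $C'$ large. By the Vapnik–Chervonenkis inequality, with probability $0.99$ the frequency of every halfspace in every $\mathbf z'\in N_k(\mathbf Z)$ is within $\kappa/4$ of its probability. On this event,

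$$2b\,\sigma(u)\le\hat\sigma(u)\le2\kappa^{-1/2}\sigma(u)\qquad\text{for all }u.$$

In Definition 4, replace the Euclidean norm of a vector $x$ by $\sup\{u\cdot x:\hat\sigma(u)<1\}$. The selected set is then invariant under invertible linear changes of coordinates, so we may assume that the covariance is the identity. The law of $Z/L$ is then in $\mathcal P$, and the new spread is equivalent to the Euclidean one up to constants depending on $p$ and $L$. The proof in Section 5.3 applies, with total failure probability at most $0.04$. □

*Proof of 2.* Suppose that relative accuracy $\delta$ is attained. Lemma 2 holds for relative accuracy with the same proof. We may thus assume that $R(\mathbf z,\cdot)$ is the support function of a nonempty compact convex set $K(\mathbf z)$.

First let $d=n$. Draw $\beta=(b_0,b)\sim N(0,I_n)$ and consider the market

$$Z=(U,\ b_0+b\cdot U+\tau\xi),$$

where $\tau>0$ and $U\in\mathbb R^{n-1}$, $\xi\in\mathbb R$ are independent standard Gaussians. The portfolio $w_\beta=(-b,1)$ has loss $b_0+\tau\xi$. Define

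$$\psi(\mathbf z,\beta)=\sup_{\mathbf z'\in N_1(\mathbf z)}\max\{R(\mathbf z',w_\beta)-b_0,\ R(\mathbf z',-w_\beta)+b_0\}.$$

This function is lower semicontinuous in $\beta$. By assumption, $\psi(\mathbf Z,\beta)\le(\rho(\gamma)+\delta)\tau$ with probability at least $0.9$.

Let $D$ be the almost surely invertible matrix with rows $(1,U_i)$, and let $\boldsymbol\xi=(\xi_i)_{i\le n}$. The last column of the data is $D\hat\beta$, where $\hat\beta=\beta+\tau D^{-1}\boldsymbol\xi$. So $\mathbf Z$ is a fixed function of $(D,\hat\beta)$. As $\tau\to0$, the law of $(D,\boldsymbol\xi,\hat\beta)$ converges in total variation to the law under which $\hat\beta$ is an independent standard Gaussian vector. Under this limit law, the inequality

$$\psi(\mathbf Z,\hat\beta-\tau D^{-1}\boldsymbol\xi)\le(\rho(\gamma)+\delta)\tau$$

therefore holds for infinitely many $\tau=1/j$ with probability at least $0.9$. On that event, lower semicontinuity gives $\psi(\mathbf Z,\hat\beta)\le0$.

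The hyperplane $\{x:w_{\hat\beta}\cdot x=\hat b_0\}$ is the affine hull $\mathrm{aff}(\mathbf Z)$ of the rows, and the limit law of $\mathbf Z$ has a density. Hence the set

$$\mathcal H=\{\mathbf z\text{ with affinely independent rows}:\ K(\mathbf z')\subset\mathrm{aff}(\mathbf z)\text{ for all }\mathbf z'\in N_1(\mathbf z)\}$$

has positive Lebesgue measure.

By Fubini's theorem, there is $\mathbf z\in\mathcal H$ such that each of the $n$ sections of $\mathcal H$ obtained by varying one row of $\mathbf z$ has positive measure. For each $i$, we can thus move row $i$ off $\mathrm{aff}(\mathbf z)$ and obtain some $\mathbf z^{(i)}\in\mathcal H$. Then

$$K(\mathbf z)\subset\mathrm{aff}(\mathbf z)\cap\mathrm{aff}(\mathbf z^{(i)})=\mathrm{aff}\{z_j:j\ne i\}\qquad\text{for every }i.$$

A point of $K(\mathbf z)$ would have all its barycentric coordinates equal to zero, which is impossible.

If $d>n$, append $d-n$ independent standard Gaussian assets. Use only portfolios without these assets, and leave their columns unaltered. The limit argument is unchanged. By Fubini's theorem we can fix the extra columns so that $\mathcal H$ has positive measure, and the same contradiction follows. □

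## 7 An example: expected shortfall

For $\mathrm{ES}_\alpha$, formula (2) gives $\omega(t)=\min(t,\alpha)^{1/q}/\alpha$ on $(0,1]$. Table 1 shows the resulting errors under a variance bound. Its first line follows from the bound on $\Delta(F_n,F)$ in the proof of Lemma 3, and its last two lines from Corollary 1.

| Procedure | Outliers | Order of the error |
|---|---|---|
| Historical expected shortfall | none | at most $1/(\alpha\sqrt n)$ |
| Historical expected shortfall | $k$ | infinite |
| Best procedure | $k$ | $k^{1/2}/(\alpha\sqrt n)$ |
| Best subadditive procedure | $k$ | $(k(k+d))^{1/4}/(\alpha\sqrt n)$ |

Table 1: Errors for $\mathrm{ES}_\alpha$ when $p=2$, $1\le k\le n/8$ and $k^*\le\alpha n$.

Once $k^*$ reaches the number $\alpha n$ of tail observations, the error of any subadditive procedure is at least of order $\alpha^{-1/2}$. In this class of markets, $\alpha^{-1/2}$ bounds the whole gap between the expected shortfall of a unit portfolio and its mean.

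For a fixed level $\alpha$, Theorem 1 is also sharp when $p>2$.

**Corollary 2.** *Suppose that the densities in $\mathcal S$ are uniformly bounded, as they are for $\mathrm{ES}_\alpha$. Let $p>1$, $1\le k\le n/8$ and $k^*\le n$. Then, with constants depending on $p$ and $\rho$,*

$$\mathcal E\asymp\frac1{\sqrt n}+\Big(\frac kn\Big)^{1-1/p},\qquad\mathcal E^{\rm sub}\asymp\frac1{\sqrt n}+\Big(\frac{\sqrt{k(k+d)}}n\Big)^{1-1/p}.$$

*Proof.* Here $\omega(t)\asymp t^{1/q}$ on $(0,2]$, so only the lower bound $cn^{-1/2}$ is missing from Theorem 1. Let the first asset have law $N(0,\gamma_p^{-2})$ or $N(\gamma_p^{-1}n^{-1/2},\gamma_p^{-2})$, and let the others vanish. The laws of the two samples are within $1/2$ in total variation. By cash invariance the two risks differ by $\gamma_p^{-1}n^{-1/2}$, so no procedure has accuracy less than half of this. □

## 8 Discussion

### 8.1 Summary of main results

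When a procedure can use the joint data, the conflict found in [8] takes the form of an exchange rate: for a subadditive procedure, $k$ outliers weigh as much as $\sqrt{k(k+d)}$. With no more assets than outliers, subadditivity changes the bounds only by a constant factor. With many assets its cost is polynomial in $d$, and no choice of model or cleaning rule avoids it. For expected shortfall at a fixed level, the minimax error tends to zero exactly when $k=o(n)$ for general procedures, and exactly when $k(k+d)=o(n^2)$ for subadditive ones.

### 8.2 Scope and open questions

The results are worst-case statements for linear long–short portfolios and IID data. The constants have not been optimized. The dimension enters Proposition 3 only through $\mathbb E|Z-\mathbb EZ|^p$, so a known bound $d_0^{p/2}$ on this moment allows $d$ to be replaced by $d_0$ in the upper bound.

The lower bound uses outliers which may depend on the sample and on the portfolio. It does not cover IID contamination, which is the setting of qualitative robustness in [8], and the price there may be smaller.

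For $p>2$, the bounds in (5) match for every $\rho$ when $k^*\ge n^{1-q/2}$. Below that range we have proved sharpness only for uniformly bounded densities. We have also not proved a lower bound matching part 1 of Theorem 2, and our fast procedure is shown to be optimal only for $p=2$.
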